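# On the Dimension Dependence of Set Membership Estimation with Disturbances Bounded by Convex Sets: The Price of Many Facets

Claude

*Autonomous unpublished manuscript*

**Abstract—** Xu and Li bound the diameter of the set membership estimate of a linear system by $\tilde O(n_xn_z/(\xi T))$. Here $n_x$ and $n_z$ count states and regressors, $T$ is the sample size, and $\xi$ is the projection constant of the disturbance set. They assume bounded, exciting regressors and probability $\Omega(\epsilon)$ for boundary slices of width $\epsilon$. This paper asks how much of the factor $n_x$ is necessary. Under the same assumptions, we reduce it to $\sqrt{n_x}$ for every convex set, and to $\sqrt{\log N}$ for polytopes whose $N\le e^{n_x}$ facets come in parallel pairs. We then construct instances attaining $\sqrt{\log N}$ for $8n_x\le N\le e^{\sqrt{n_x}}$, so the factor cannot drop below $n_x^{1/4}$. For arbitrary slice probabilities, the full product $n_xn_z$ is necessary in the sample size. For slice probabilities of order $\epsilon^p$, $p\ge2$, and symmetric normal sets, the worst-case factor for the width in a fixed direction is $n_x^{1/(p+2)}$. All statements hold up to logarithms. The lower bounds use a designed input, at least as many inputs as states, and $\xi\le1/(9\sqrt{n_x})$, and they impose the slice condition on facets only.

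## I. INTRODUCTION

Robust adaptive control of the system

$$x_{t+1}=A^*x_t+B^*u_t+w_t \tag{1}$$

needs a set that is certain to contain $(A^*,B^*)$. When $w_t$ lies in a known set $\mathbb W$, set membership estimation (SME) keeps every parameter consistent with the data. Any estimator that is valid for all disturbance sequences in $\mathbb W$ must keep these parameters too. A lower bound for SME therefore applies to all such estimators.

The convergence of SME was studied in [6], [7]. The closest finite-sample results are of two kinds.

1) *Upper bounds.* For a cube, Li et al. [3] obtain the diameter $\tilde O(n_x^{1.5}n_z^2/T)$ and suspect that its dimension dependence is an artifact. For a convex set whose $\epsilon$-slices have probability $\Omega(\epsilon^p)$, Xu and Li [1], [2] state the rate $\tilde O(\xi^{-1}(n_xn_z/T)^{1/p})$. Later work treats nonlinear systems and bandits [8]–[10].

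2) *Lower bounds.* Zeng et al. [4] show that $1/T$ is optimal for a cube and leave the dimension dependence open. Yi and Neykov [5] treat regression with one output, where the shape of $\mathbb W$ plays no role.

These results do not say whether a general convex set can be harder than a box once $\xi$ and the slice probabilities are accounted for.

**Our contributions.** We show that it can, by a polynomial factor, and that this requires superpolynomially many facets. Write the worst-case size of the uncertainty set as $F\cdot\xi^{-1}(n_z/T)^{1/p}$, so that [1], [2] state $F\le n_x^{1/p}$. Up to logarithms, we prove the following.

| Size | Disturbance sets | Factor $F$ |
|---|---|---|
| Diameter, $p\le2$ | $N$ symmetric normals, $8n_x\le N\le e^{\sqrt{n_x}}$ | $\sqrt{\log N}$ |
| Width in a fixed direction, $p\ge2$ | $N$ symmetric normals, $8n_x\le N\le\infty$ | $\min\{\sqrt{\log N},\,n_x^{1/(p+2)}\}$ |
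| Diameter, $p\le2$ | all convex sets | between $n_x^{1/4}$ and $n_x^{1/2}$ |

For general slice probabilities, we also show that the product $n_xn_z$ in the sample size of [1, Theorem 1] cannot be reduced. The lower bounds assume $n_u\ge n_x$ and $\xi\le1/(9\sqrt{n_x})$. For comparison, the cube and the $\ell_1$ ball have $\xi=1/\sqrt{n_x}$. We do not close the gap in the last row.

Our example adds a data-dependent matrix to a fixed matrix that outputs codewords. This idea appears in lower bounds for vector-valued prediction [13], [14], which are related to [12]. The sparse inputs of [14] violate our excitation condition, and that setting has no counterpart of $\xi$. We store the data in a correlation matrix memory [15] instead. The upper bounds borrow from row sampling [16], [17] (see [18] for adaptively chosen rows), the matrix Chernoff method [19], and the conversion of mistake bounds into finite covers [20].

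**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_P^2=x^\top Px$, and $\mathbf e_i$ is a standard basis vector. The positive absolute constants $C$ (large) and $c$ (small) may change between occurrences. Tildes hide powers of the logarithm $L$ defined in Section III.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Problem Formulation

Let $\theta^*=(A^*\ B^*)$, $z_t=(x_t,u_t)$ and $n_z=n_x+n_u$. Numbering the samples from 1, SME returns

$$\Theta_T=\{\theta:\ x_{t+1}-\theta z_t\in\mathbb W,\ 1\le t\le T\}.$$

Its error set is $\Gamma=\Theta_T-\theta^*=\{\gamma: w_t-\gamma z_t\in\mathbb W\text{ for all }t\}$, which contains 0. Diameters are measured in the Frobenius norm. For $\|G\|_F=1$, define

$$\operatorname{width}_G(\Theta_T)=\sup_{\theta,\theta'\in\Theta_T}\langle G,\theta-\theta'\rangle\le\operatorname{diam}(\Theta_T).$$

### B. Assumptions and Some Discussions on $\mathbb W$

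Let $\mathcal F_t=\sigma(w_0,\dots,w_{t-1},z_0,\dots,z_t)$ and $h(v)=\min_{w\in\mathbb W}v^\top w$.

**Assumption 1** (i.i.d. noise). *$\mathbb W$ is compact and convex with nonempty interior. The $w_t\in\mathbb W$ are i.i.d., and $w_t$ is independent of $\mathcal F_t$.*

**Assumption 2** (boundedness and small-ball excitation [11]). *$\|z_t\|\le b_z$, and $\mathbb P(|\lambda^\top z_t|\ge\sigma_z\mid\mathcal F_{t-1})\ge p_z$ for all unit $\lambda$ and $t\ge1$.*

**Assumption 3** (slices). *A closed set $V$ of unit normals satisfies $\mathbb W=\bigcap_{v\in V}\{w:v^\top w\ge h(v)\}$, and*

$$\mathbb P(v^\top w_t-h(v)\le\epsilon)\ge q(\epsilon)>0\quad(v\in V,\ \epsilon>0),\qquad \min_{\|y\|=1}\max_{v\in V}v^\top y\ge\xi>0.$$

The second condition says that $\operatorname{conv}V$ contains the ball of radius $\xi$. We call the normals *symmetric* if $V=-V$. This covers every box, centered or not, and every centrally symmetric set.

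**Remark 1.** The slice condition in [1] is worded for all unit vectors. Its proof and its polytope examples use only the defining normals, as [2, Assumption 4] makes explicit. Our upper bounds hold under either reading. Our lower bound uses the second.

## III. THEORETICAL DERIVATION & ANALYSIS

### A. The Main Theorems

For $\eta\in(0,1)$, put

$$L=\log\frac{10\,n_zTb_z}{\sigma_zp_z\xi\eta},\qquad M(\epsilon)=p_z\,q(\epsilon)\,T.$$

**Theorem 1** (diameter). *Under Assumptions 1–3, with probability at least $1-\eta$,*

$$\operatorname{diam}(\Theta_T)\le\frac{CF\epsilon}{\xi\sigma_zp_z}$$

*in each of the following cases.*

*(a) $F=\sqrt{n_x}$, if $M(\epsilon)\ge Cn_zL^2$.*

*(b) $F=\sqrt{\log N}$, if $|V|=N$ and $M(\epsilon)\ge Cn_zL(L+\log N)$. When $V=-V$, it suffices that $M(\epsilon)\ge C(n_zL+\log N)$.*

*(c) $F=1$, if $M(\epsilon)\ge Cn_xn_zL$.*

Part (c) is the rate stated in [1], [2]. We include its short proof because the derivation there absorbs a block length of order $n_z$ into $\tilde O$.

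**Theorem 2** (lower bound). *Let $n_u\ge n_x\ge C$, $T\ge n_z$ and $0<\xi\le1/(9\sqrt{n_x})$, and let $1\le k\le\sqrt{n_x}$ be an integer. Let $q:[0,1]\to[0,1/8]$ be continuous, nondecreasing and zero only at 0, and extend it as a constant beyond 1. Suppose that $0<\epsilon\le1/\sqrt k$ satisfies*

$$Tq(\epsilon)\le cn_z,\qquad Tq(\rho\epsilon)\le\frac{n_xn_z\rho^2}{k^2}\quad(1\le\rho\le\sqrt k). \tag{2}$$

*For any $\|\theta^*\|\le1/2$, there are a symmetric polytope with at most $4(5^k+n_x)$ facets, a zero-mean disturbance law, an adapted input and a deterministic $G$ with these properties:*

*(i) Assumptions 1–3 hold with the given $q$ and $\xi$, with $V$ the facet normals, and with $\sigma_z=1/3$, $p_z=1/32$, $b_z=n_z^2$.*

*(ii) With probability at least $0.9$,*

$$\operatorname{diam}(\Theta_T)\ge\operatorname{width}_G(\Theta_T)\ge\frac{c\sqrt k\,\epsilon}{\xi\log^3(n_zT)}. \tag{3}$$

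The next bound uses two slice widths at once. It matches Theorem 2 for power laws with $p\ge2$.

**Theorem 3** (width). *Let Assumptions 1–3 hold with $V=-V$. Take $\eta=0.1$ and suppose $M(\epsilon)\ge Cn_zL^3$. For each fixed $G$ and $\epsilon'>0$, with probability at least $0.9$,*

$$\operatorname{width}_G(\Theta_T)\le\frac{C}{\xi\sigma_z\sqrt{p_z}}\left(\epsilon'+\epsilon\sqrt{\frac{n_xn_zL}{M(\epsilon')}}\right).$$

In the two corollaries, $n_x,n_u,\xi,\sigma_z,p_z,b_z$ are as in Theorem 2. Their proofs are in Appendix B.

**Corollary 1** (general slice probabilities). *Let $1\le k\le\sqrt{n_x}$ be an integer, $0<\epsilon\le1/\sqrt k$ and $0<q_0\le1/8$. If $n_z\le T\le n_xn_z/(k^2q_0)$, then some instance with $q(\epsilon)=q_0$ satisfies (3) with probability at least $0.9$.*

Taking $k$ polylogarithmic shows that reaching diameter $\tilde O(\epsilon/\xi)$ requires $\tilde\Omega(n_xn_z/q(\epsilon))$ samples in the worst case. This matches Theorem 1(c).

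**Corollary 2** (power laws). *Fix $p>0$. Let $q(\epsilon)=\epsilon^p/8$ on $[0,1]$, $\bar p=\max\{p,2\}$, $T\ge Cn_xn_zL^3$ and $N\ge8n_x$. Put $\delta_T=\xi^{-1}(n_z/T)^{1/p}$. The hidden factors below may depend on $p$.*

*(a) Among instances with at most $N$ symmetric normals, the worst median diameter is $\tilde\Theta(\sqrt{\log N}\,\delta_T)$, provided $\log N\le n_x^{2/(\bar p+2)}$.*

*(b) In the same class, for $p\ge2$ and any such $N\le\infty$, the worst median width in a fixed direction is $\tilde\Theta(\min\{\sqrt{\log N},n_x^{1/(p+2)}\}\,\delta_T)$. No upper limit on $N$ is needed.*

*(c) Among all convex sets, the worst median diameter lies between $\tilde\Omega(n_x^{1/(\bar p+2)}\delta_T)$ and $\tilde O(n_x^{1/\bar p}\delta_T)$.*

### B. Discussion: How the Facets Influence the Error Bounds

Suppose $V=-V$. After about $n_z$ visits, the facets $\pm v$ force $\|\gamma^\top v\|\lesssim\epsilon$. With polynomially many facets, this already gives $\|\gamma\|_F=\tilde O(\epsilon/\xi)$.

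With $e^k$ facets, these inequalities allow a matrix that is $\sqrt k$ times larger. Such a matrix would be exposed by later visits if it were fixed in advance. However, $\Gamma$ also contains matrices chosen after the data are seen. Their spare rows can store the boundary visits and cancel the violation at each one. The next section makes this precise.

## IV. PROOF OF THEOREM 2

Put $\ell=\log(n_zT)$, $\beta=2\sqrt{\log n_x}$, $\kappa=9\xi$ and $n=\lfloor n_u/3\rfloor$. Let $m$ be the largest even integer at most $n_x/(2\log n_x)$. Let $\mathcal R=\{1,2,4,\dots\}\cap[1,\sqrt k]$. Then $|\mathcal R|\le\log n_x$, $m\le n$ and $n\ge n_z/7$. Fix a symmetric $\frac12$-net $\mathcal N$ of the unit sphere in $\mathbb R^k$ with $|\mathcal N|\le2\cdot5^k$.

**Lemma 1** (proved in Appendix A). *There is a list $\psi_1,\dots,\psi_m\in\{\pm1\}^k$, invariant under negation, such that:*

*(a) for every unit $\lambda$, at least $m/8$ indices satisfy $|\lambda^\top\psi_l|\ge1/2$;*

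*(b) for $\lambda\in\mathcal N$ and $\rho\in\mathcal R$, the set $J_\rho(\lambda)=\{l:\rho\beta<|\lambda^\top\psi_l|\le2\rho\beta\}$ satisfies $\sum_{l\in J_\rho(\lambda)}|\lambda^\top\psi_l|\le40k/\rho$.*

### A. The Instance

**The polytope.** Write $w=(y,y',r_1,r_2)$ with $y\in\mathbb R^{n_x-k-2}$, $y'\in\mathbb R^k$ and $r_j\in\mathbb R$. Index $m|\mathcal R|$ of the coordinates of $y$ by pairs $(\rho,l)$. Put $H_\rho=40k(\log n_x)/\rho$, and define $\pi(\lambda)$ by

$$\pi(\lambda)_{\rho,l}=\frac{\lambda^\top\psi_l}{H_\rho}\,\mathbf 1\{l\in J_\rho(\lambda)\},$$

with its other coordinates zero. Then $\pi$ is odd and $\|\pi(\lambda)\|_1\le1$. Define the seminorms

$$f_1=\max_{\lambda\in\mathcal N}\big(\kappa\lambda^\top y'-\pi(\lambda)^\top y\big),\qquad f_2=\|y\|_\infty,\qquad f=\max\{f_1,f_2\},$$

and the polytope

$$\mathbb W=\{w:\ f_1+|r_1|\le n_x,\ \ f_2+|r_2|\le n_x\}.$$

It is cut out by the inequalities $\nu^\top w\le n_x$, where $\nu=(-\pi(\lambda),\kappa\lambda,\pm1,0)$ or $\nu=(\pm\mathbf e_i,0,0,\pm1)$. Each $\nu$ is a vertex of the convex hull of this list, so it defines a facet. Also $1\le\|\nu\|\le\sqrt3$.

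Suppose $\max_\nu\nu^\top w\le1$. Then $\|(y,r_1,r_2)\|\le\sqrt{n_x}\le1/\kappa$ and $\kappa\|y'\|/2\le2$, so $\|w\|\le5/\kappa$. The projection constant is therefore at least $\kappa/(5\sqrt3)\ge\xi$.

**The disturbance.** With probability $1/2$, draw $w_t$ uniformly from $\{\pm1\}^{n_x}$, and call this an *interior draw*. Otherwise, choose $j\in\{1,2\}$ and a sign uniformly. Independently choose a depth $D_t\in(0,2]$ with $\mathbb P(D_t\le x)=8q(x)$ on $[0,1]$. Set $r_j=\pm(n_x-D_t)$ and all other coordinates to zero, and call this a *visit of type $j$*.

Such a visit lies within $D_t$ of every facet hyperplane of family $j$ with the chosen sign. Each pair of type and sign has probability $1/8$, so Assumption 3 holds.

**The input.** Call $t\in\{1,\dots,T\}$ *marked* if it is a visit with $D_t\le\epsilon$, a multiple of $\Delta=\lceil4T/n\rceil$, or equal to $T$. Let $i(t)$ be one plus the number of marked times before $t$, capped at $n$. Start from $z_0=0$ and set

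$$u_t=\big(\psi_{l_t},\ g_t,\ g'_t+\Lambda\mathbf e_{i(t)}\big),\qquad\Lambda=16n\sqrt k.$$

Here $l_t\in\{1,\dots,m\}$, $g_t\in\{\pm1\}^n$ and $g_t'\in\{\pm1\}^{n_u-n-k}$ are fresh, independent and uniform. Since $\|\theta^*\|\le1/2$, we have $\|z_t\|\le2(\sqrt{n_u}+\Lambda+n_x)\le n_z^2$.

To check excitation, condition on $\mathcal F_{t-1}$ and on $w_{t-1}$ being an interior draw. For a unit $\lambda$, the variable $\lambda^\top z_t$ is then a constant plus two independent symmetric terms: a Rademacher sum and a linear function of $\psi_{l_t}$. One of them has coefficient norm at least $1/\sqrt2$. By Paley–Zygmund or Lemma 1(a), it exceeds $1/3$ in absolute value with probability at least $1/8$. Its sign agrees with that of the remainder with probability at least $1/2$. This gives $\sigma_z=1/3$ and $p_z=1/32$, and proves (i).

### B. A Large Element of the Error Set

Let $t^*$ be the first marked time at or after $t$. Put $d_t=\mathbf e_{l_t}-\mathbf e_{l_{t^*}}\in\mathbb R^m$. Let $I_\rho$ be the set of unmarked visits of type 1 with $D_t\le\rho\epsilon$, and set $\alpha=c\epsilon/\ell^3$.

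Define a matrix $\gamma_0$ as follows.

- Its block from the $\psi$-coordinates to $y'$ is $(\alpha/\kappa)I_k$.
- Its row $(\rho,l)$ equals $\frac{\alpha H_\rho}{n}\sum_{s\in I_\rho}d_{s,l}\,g_s^\top$ on the $g$-coordinates.
- All other entries are zero.

Since $g_t^\top g_t=n$,

$$\gamma_0z_t=\Big(\bar y_t+\tilde y_t,\ \frac\alpha\kappa\psi_{l_t},\ 0,\ 0\Big),\qquad(\bar y_t)_{\rho,l}=\alpha H_\rho d_{t,l}\mathbf 1\{t\in I_\rho\},$$

where $\tilde y_t$ collects the terms with $s\ne t$.

**Lemma 2.** *With probability at least $0.9$, there are at most $n$ marked times and $\|\tilde y_t\|_\infty\le\epsilon/8$ for all $t$.*

*Proof.* The expected number of visits with $D_t\le\epsilon$ is $4Tq(\epsilon)\le4cn_z$. By Markov's inequality it is at most $n/2$ with probability $0.99$, which gives the first claim. Each event below also has probability at least $0.99$, after a union bound.

Put $K_\rho=n_x\rho^2/k^2\ge1$, and split time into blocks of length $\Delta$. By (2), the expected number of elements of $I_\rho$ in a block is at most $CK_\rho$. By Chernoff's bound, every block contains at most $C\ell K_\rho$ of them. Hence $|I_\rho|\le Cn\ell K_\rho$.

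Now condition on the disturbances. The labels $l_t$ are still independent and uniform. So each label occurs at most $C\ell K_\rho n/m$ times in $I_\rho$, and at most $C\ell n/m$ times among the marked times. Since $s$ and $s^*$ lie in the same block,

$$\#\{s\in I_\rho:d_{s,l}\ne0\}\le C\ell^2K_\rho n/m.$$

Condition also on the labels and on $g_t$. Then $(\tilde y_t)_{\rho,l}$ is a Rademacher sum with variance at most

$$\frac{\alpha^2H_\rho^2}{n}\cdot\frac{C\ell^2K_\rho n}{m}\le C\alpha^2\ell^5.$$

Hoeffding's inequality bounds all these entries by $C\alpha\ell^3\le\epsilon/8$. ∎

Work on this event, and list the marked times as $t_1<t_2<\cdots$. At these times $\bar y_{t_i}=0$, so $f(\gamma_0z_{t_i})\le\epsilon\sqrt k$. Choose vectors $b_i\in\mathbb R^{n_x}$ that solve

$$\Lambda b_i+\sum_jg'_{t_i,j}\,b_j=-\gamma_0z_{t_i}.$$

There are at most $n$ equations and $\Lambda\ge2n$. By diagonal dominance the solution exists, has zero $r$-coordinates, and satisfies $f(b_i)\le2\epsilon\sqrt k/\Lambda$.

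Obtain $\gamma$ from $\gamma_0$ by placing $b_i$ in the $i$-th column of the third input block. Then $\gamma z_t=0$ at marked times. In general,

$$\gamma z_t=\gamma_0z_t-\gamma_0z_{t^*}+\sum_j(g'_{t,j}-g'_{t^*,j})b_j,$$

and the last sum has $f\le4n\epsilon\sqrt k/\Lambda=\epsilon/4$. Since $f(y,0,0,0)\le\|y\|_\infty$, Lemma 2 gives

$$\gamma z_t=\Big(\bar y_t,\ \frac\alpha\kappa\sum_ld_{t,l}\psi_l,\ 0,\ 0\Big)+o_t,\qquad f(o_t)\le\frac\epsilon2. \tag{4}$$

### C. Feasibility

By (4), $f(\gamma z_t)\le\alpha H_1+2\alpha\sqrt k+\epsilon/2\le n_x-3$. This proves $w_t-\gamma z_t\in\mathbb W$ at interior draws. At a visit of type $j$, it leaves only the condition $f_j(\gamma z_t)\le D_t$. Marked visits satisfy this trivially, so consider an unmarked visit, for which $D_t>\epsilon$.

*Type 2.* Here $\bar y_t=0$, so $f_2(\gamma z_t)\le\epsilon/2<D_t$.

*Type 1.* Fix $\lambda\in\mathcal N$. On the main term of (4), the functional $\kappa\lambda^\top y'-\pi(\lambda)^\top y$ equals

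$$\alpha\sum_ld_{t,l}\,\lambda^\top\psi_l\Big(1-\sum_{\rho\in\mathcal R}\mathbf 1\{l\in J_\rho(\lambda),\ D_t\le\rho\epsilon\}\Big).$$

The sets $J_\rho(\lambda)$ partition $\{l:|\lambda^\top\psi_l|>\beta\}$. So an index contributes only if $|\lambda^\top\psi_l|\le\beta$, or if $l\in J_\rho(\lambda)$ with $\rho<D_t/\epsilon$. In both cases $|\lambda^\top\psi_l|\le2\beta D_t/\epsilon$. As $\|d_t\|_1\le2$,

$$f_1(\gamma z_t)\le\frac{4\alpha\beta D_t}{\epsilon}+\frac\epsilon2\le D_t.$$

Thus $\gamma\in\Gamma$. Let $G$ equal $I_k/\sqrt k$ on the block from $\psi$ to $y'$, and zero elsewhere. Then $\langle G,\gamma\rangle=\alpha\sqrt k/\kappa$. Since $0\in\Gamma$, this proves (3). ∎

## V. PROOF OF THEOREM 1

Write $q=q(\epsilon)$, $M=M(\epsilon)$ and $\chi_t(v)=\mathbf 1\{v^\top w_t-h(v)\le\epsilon\}$. For $\gamma\in\Gamma$ and $v\in V$,

$$\chi_t(v)=1\ \Longrightarrow\ v^\top\gamma z_t\le\epsilon. \tag{5}$$

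**Lemma 3.** *Let $E_t\in\mathcal F_t$ and $E_t'\in\mathcal F_{t+1}$ satisfy $\mathbb P(E_t\mid\mathcal F_{t-1})\ge a$ and $\mathbb P(E_t'\mid\mathcal F_t)\ge b$. Except with probability $e^{-abT/16}$, the event $E_t\cap E_t'$ occurs for at least $abT/4$ values of $t\le T$.*

*Proof.* The count over odd $t$ stochastically dominates a $\mathrm{Binomial}(\lceil T/2\rceil,ab)$ variable. Apply Chernoff's bound. ∎

**Lemma 4.** *Suppose $v^\top y+\|\gamma^\top v\|\le\delta$ for some $y$ and all $v\in V_0\subseteq V$.*

*(a) If $\pm\xi\mathbf e_i\in\operatorname{conv}V_0$ for all $i$, then $\|\gamma\|_F\le\sqrt{n_x}\,\delta/\xi$.*

*(b) If $V_0=V$ has $N$ elements, then $\|\gamma\|_F\le C\sqrt{\log N}\,\delta/\xi$.*

*Proof.* (a) By convexity the hypothesis holds at $\pm\xi\mathbf e_i$. Averaging the two signs gives $\xi\|\gamma^\top\mathbf e_i\|\le\delta$.

(b) Let $g$ be a standard Gaussian vector and $Z=\max_v|v^\top\gamma g|/\|\gamma^\top v\|$, with $0/0=0$. Then $\mathbb EZ^2\le C\log N$. For all $v\in V$ we have $v^\top(Zy\pm\gamma g)\le Z\delta$. Hence $\|Zy\pm\gamma g\|\le Z\delta/\xi$, and so $\|\gamma g\|\le Z\delta/\xi$. Square and take expectations. ∎

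Without symmetry, (5) controls $v^\top\gamma z_t$ from one side only, and Assumption 2 does not make $z_t$ take both signs. The next lemma handles this by finding a center common to all normals.

**Lemma 5** (proved in Appendix C). *Let $V_0\subseteq V$ be finite, and suppose $M\ge Cn_zL(L+\log|V_0|)$. With probability at least $1-\eta$, there is a vector $\bar z$ such that*

$$v^\top\gamma\bar z+\|\gamma^\top v\|\le\frac{C\epsilon}{\sigma_zp_z}\qquad(\gamma\in\Gamma,\ v\in V_0).$$

*Part (a).* By Carathéodory's theorem, Lemma 4(a) applies to a set $V_0$ of at most $2n_x(n_x+1)$ normals. Use Lemma 5 with this set and take $y=\gamma\bar z$.

*Part (b).* In general, combine Lemmas 4(b) and 5 with $V_0=V$.

If $V=-V$, take a $\sigma_z/(2b_z)$-net of the unit sphere in $\mathbb R^{n_z}$ with at most $e^{n_zL}$ points. For $v\in V$ and a net point $\lambda$, apply Lemma 3 to the events $\{|\lambda^\top z_t|\ge\sigma_z\}$ and $\{\chi_t(\operatorname{sign}(\lambda^\top z_t)v)=1\}$, with $\operatorname{sign}0=1$. Use (5) at the net point nearest to the direction of $\gamma^\top v$. Except with probability $e^{n_zL-M/16}$, this gives

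$$\|\gamma^\top v\|\le2\epsilon/\sigma_z\qquad(\gamma\in\Gamma). \tag{6}$$

Take a union bound over $v$, and apply Lemma 4(b) with $y=0$.

*Part (c).* Fix $\|\gamma\|_F=1$, with rows $\gamma_i$. The variable $\sum_i\|\gamma_i\|^2\mathbf 1\{|\gamma_i^\top z_t|\ge\sigma_z\|\gamma_i\|\}$ lies in $[0,1]$ and has conditional mean at least $p_z$. It is therefore at least $p_z/2$ with conditional probability at least $p_z/2$. In that case a maximizing normal $v_t$ satisfies $v_t^\top\gamma z_t\ge a:=\xi\sigma_z\sqrt{p_z/2}$.

Apply Lemma 3 on an $a/(2b_z)$-net of the Frobenius sphere with at most $e^{n_xn_zL}$ points. With probability at least $1-\eta$, every unit $\gamma$ then has a time and a normal with $\chi_t(v)=1$ and $v^\top\gamma z_t\ge a/2$. By (5), every element of $\Gamma$ has norm at most $2\epsilon/a$. ∎

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

For general slice probabilities, the sample size $n_xn_z/q(\epsilon)$ stated by Xu and Li is optimal up to logarithms when $n_u\ge n_x$ and $\xi\le1/(9\sqrt{n_x})$. For linear slice probabilities in the same regime, their rate can be improved by at least $n_x^{1/2}$ and by at most $n_x^{3/4}$. The following questions remain: 1) the exact exponent of the diameter over all convex sets; 2) the case $\xi\gg n_x^{-1/2}$; 3) the worst case under Gaussian exploration, since our input is designed for the polytope; 4) whether confidence sets that may fail with small probability can avoid the factor $\sqrt{\log N}$.

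## APPENDIX

### A. Proof of Lemma 1

Draw $m/2$ independent uniform sign vectors and append their negatives. By Paley–Zygmund, $\mathbb P(|\lambda^\top\psi|\ge1/2)\ge3/16$ for unit $\lambda$. These events form a class of VC dimension $O(k)$, and $m\ge Ck$. By the VC inequality, (a) holds with probability at least $1/2$.

For (b), fix $\lambda$ and $\rho$. By Hoeffding's inequality, the probability that at least $j$ of the independent vectors have $|\lambda^\top\psi|>\rho\beta$ is at most $(me^{-\rho^2\beta^2/2})^j\le n_x^{-\rho^2j}$. Take $j=\lceil5k/(\rho^2\log n_x)\rceil$. The total failure probability is at most $2k5^ke^{-5k}<0.1$. Otherwise $|J_\rho(\lambda)|\le2(j-1)\le10k/(\rho^2\log n_x)$, and multiplying by $2\rho\beta$ gives (b). ∎

### B. Proofs of Corollaries 1 & 2

For Corollary 1, apply Theorem 2 at width $\epsilon/2$. Use a function $q$ that is small enough at $\epsilon/2$ and equals $q_0$ on $[\epsilon,1]$.

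For the lower bounds in Corollary 2, take $\epsilon=(cn_z/T)^{1/p}$ and

$$k=\big\lfloor\min\{\log_5(N/8),\ n_x^{2/(\bar p+2)}\}\big\rfloor,$$

with $N=\infty$ in part (c). Then $k^2\rho^{p-2}\le n_x$ for $1\le\rho\le\sqrt k$, so (2) holds. Also $\epsilon\sqrt k\le1$, because $k^{p/2}\le n_x\le T/n_z$.

For the upper bounds, choose $\epsilon$ to meet the relevant condition of Theorem 1 or 3 with equality. In Theorem 3, take $\epsilon'=n_x^{1/(p+2)}\epsilon$. The condition on $T$ keeps these widths at most 1. ∎

### C. Proof of Lemma 5

Put

$$\mu=\sigma_zp_z,\qquad\tau=\frac{1600\,n_zL}{p_zT},\qquad\vartheta=\frac q\tau=\frac{M}{1600\,n_zL}.$$

By hypothesis $\vartheta\ge C(L+\log|V_0|)$, so $\tau$ is small. Define recursively

$$P_t=\mu^2I+\sum_{s<t}a_sa_s^\top,\qquad a_t=\omega_tz_t,$$

where $\omega_t$ is the largest number in $(0,1]$ with $\|a_t\|^2_{P_t^{-1}}\le\tau$. Call $t$ *clipped* if $\omega_t<1$. Each clipped time multiplies $\det P_t$ by $1+\tau$, while $\det P_{T+1}/\det P_1\le e^{2n_zL}$. Therefore

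$$\#\{\text{clipped times}\}\le4n_zL/\tau=p_zT/400. \tag{7}$$

Fix $v\in V_0$. Put $q_v=\mathbb E\chi_t(v)\ge q$, $\zeta_t=\chi_t(v)/q_v$ and $Q_t=\mu^2I+\sum_{s<t}\zeta_sa_sa_s^\top$.

*Step 1: $Q_t\succeq P_t/4$ for all $t\le T+1$.* Let

$$Y_t=\vartheta P_t^{-1/2}\Big(\sum_{s<t}(\tfrac12-\zeta_s)a_sa_s^\top\Big)P_t^{-1/2}.$$

Then $Y_{t+1}=UY_tU^\top+\vartheta(\frac12-\zeta_t)bb^\top$, where $U=P_{t+1}^{-1/2}P_t^{1/2}$ and $b=P_{t+1}^{-1/2}a_t$. Both are $\mathcal F_t$-measurable, with $\|U\|\le1$ and $\vartheta\|b\|^2\le q$.

For $0\le x\le q$ we have $\mathbb Ee^{x(1/2-\zeta_t)}\le e^{x/2}(1-x/2)\le1$. The Golden–Thompson inequality now gives

$$\mathbb E[\operatorname{tr}e^{Y_{t+1}}\mid\mathcal F_t]\le\operatorname{tr}e^{UY_tU^\top}\le\operatorname{tr}e^{Y_t}+n_z.$$

The last step uses Ostrowski's theorem: each ordered eigenvalue of $UY_tU^\top$ is the corresponding eigenvalue of $Y_t$ times a number in $[0,1]$. Thus $\mathbb E\operatorname{tr}e^{Y_t}\le n_zt$. Except with probability $n_z(T+1)^2e^{-\vartheta/4}$, all $Y_t\preceq\vartheta I/4$, which implies the claim.

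*Step 2: reweighting the visits.* For $s<t$, let $c_{st}=a_s^\top Q_t^{-1}a_t$, and put $\beta_s=\sum_{t>s}(1-\zeta_t)c_{st}$. On the event of Step 1, $|c_{st}|\le4\tau$. The Sherman–Morrison formula gives

$$a_s^\top(Q_t^{-1}-Q_{t+1}^{-1})a_s=\frac{\zeta_tc_{st}^2}{1+\zeta_t\|a_t\|_{Q_t^{-1}}^2}\ge\frac{\zeta_tc_{st}^2}2.$$

Summing over $t$ yields $\sum_{t>s}\zeta_tc_{st}^2\le8\tau$.

For $|x|\le q/2$, the inequality $e^{-u-u^2}\le1-u$ on $[-\frac12,\frac12]$ gives $\mathbb Ee^{x(1-\zeta_t)-x^2\zeta_t^2}\le1$. Use it at each $t>s$ with the $\mathcal F_t$-measurable choice $x=\pm\frac\vartheta{64}c_{st}\mathbf 1\{|c_{st}|\le4\tau\}$. For either sign, the product is a supermartingale. On the event of Step 1, its logarithm is at least $\pm\vartheta\beta_s/64-\vartheta/512$. Hence all $|\beta_s|\le1/2$, except with additional probability $2Te^{-\vartheta/256}$.

Substitute $a_t=\mu^2Q_t^{-1}a_t+\sum_{s<t}\zeta_sc_{st}a_s$ into $\sum_t(1-\zeta_t)a_t$. This gives

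$$\sum_ta_t=\sum_s(1+\beta_s)\zeta_sa_s+e,\qquad\|e\|\le2\mu\sqrt\tau\sum_t(1+\zeta_t). \tag{8}$$

The left side does not depend on $v$.

*Step 3: excitation on the visits.* Except with probability $3e^{n_zL-cM}$, the following hold.

- $\sum_t\zeta_t\le2T$, by Chernoff's bound.
- At most $p_zq_vT/8$ clipped times have $\chi_t(v)=1$. This follows from (7) and Chernoff's bound, since clipping is decided before $w_t$ is drawn.
- Each point $\lambda$ of the net used for (6) has at least $p_zq_vT/4$ times with $\chi_t(v)=1$ and $|\lambda^\top z_t|\ge\sigma_z$, by Lemma 3.

Consequently $\sum_t\zeta_t|\lambda^\top a_t|\ge\mu T\|\lambda\|/16$ for every $\lambda$.

Take $\lambda=\gamma^\top v$ with $\gamma\in\Gamma$. When $\zeta_t>0$, (5) implies $\lambda^\top a_t\le2\epsilon-|\lambda^\top a_t|$. By (8),

$$\lambda^\top\sum_ta_t\le6T\epsilon-\Big(\frac1{32}-6\sqrt\tau\Big)\mu T\|\lambda\|\le6T\epsilon-\frac{\mu T}{64}\|\lambda\|.$$

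Set $\bar z=\frac{64}{\mu T}\sum_ta_t$. The failure probabilities, summed over $V_0$, are at most $\eta$. ∎

### D. Proof of Theorem 3

Keep $a_t,P_t,\mu,\tau,\vartheta$ from Appendix C, and write $P=P_{T+1}$. Now $\vartheta\ge CL^2$.

**Lemma 6.** *For each $v\in V$, except with probability $e^{-4L}$, all $\gamma\in\Gamma$ satisfy $\|\gamma^\top v\|_P\le20\sqrt T\epsilon$.*

*Proof.* Let $r$ range over the at most $CL$ numbers $2^{-i}\sqrt\tau$, $i\ge0$, that are at least $1/(20\sqrt T)$. For a fixed sequence $\varsigma\in\{0,\pm1\}^T$ with at most $\tau/r^2$ nonzero entries, define

$$g_t=\sum_{s<t}\varsigma_sa_s,\qquad\hat y_t=\frac r\tau\,g_t^\top P_t^{-1}a_t.$$

Call $t$ a *trial* if $\varsigma_t=0$ and $|\hat y_t|>2r$. The trial *succeeds* if $\chi_t(\operatorname{sign}(\hat y_t)v)=1$, which has probability at least $q$ given $\mathcal F_t$. There are at most $(2T+1)^{\tau/r^2}$ sequences. So, except with probability $e^{-5L}$, every pair $(r,\varsigma)$ without a success has at most $CL\tau/(qr^2)$ trials. Work on this event and on (6).

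Suppose that $\gamma\in\Gamma$ violates the lemma. Put $\lambda=\gamma^\top v/\|\gamma^\top v\|_P$ and $y_t=\lambda^\top a_t$. Given $r$, choose recursively $\varsigma_t=\operatorname{sign}(y_t-\hat y_t)$ if $|y_t-\hat y_t|>r$, and $\varsigma_t=0$ otherwise. Then

$$\|g_{t+1}\|^2_{P_{t+1}^{-1}}-\|g_t\|^2_{P_t^{-1}}\le\frac{2\tau}r\varsigma_t\hat y_t+\tau|\varsigma_t|\le\frac{2\tau}r\varsigma_ty_t-\tau|\varsigma_t|.$$

Sum over $t$ and use $\lambda^\top g_{T+1}\le\|g_{T+1}\|_{P^{-1}}$. This gives $\sum_t|\varsigma_t|\le\tau/r^2$, so $\varsigma$ is one of the sequences above.

At a trial, $\operatorname{sign}(\hat y_t)v^\top\gamma a_t>20\sqrt T\epsilon r\ge\epsilon$, so by (5) no trial succeeds. Every $t$ with $|y_t|>3r$ is a trial or has $\varsigma_t\ne0$. There are thus at most $CL/(\vartheta r^2)$ such times.

Since $|y_t|\le\sqrt\tau$, summing over the scales gives $\sum_ty_t^2\le9/100+CL^2/\vartheta\le1/2$. As $\|\lambda\|_P=1$, it follows that $\mu^2\|\lambda\|^2\ge1/2$. By (6), $\|\gamma^\top v\|_P\le\sqrt2\mu\|\gamma^\top v\|\le3\epsilon$, a contradiction. ∎

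The Kiefer–Wolfowitz theorem [21] gives a convex combination $H$ of at most $n_x^2+1$ matrices $vv^\top$, $v\in V$, such that $\|v\|^2_{H^{-1}}\le n_x$ for all $v\in V$. By Lemma 6, with probability at least $0.99$,

$$\|H^{1/2}\gamma P^{1/2}\|_F\le20\sqrt T\epsilon\qquad(\gamma\in\Gamma). \tag{9}$$

Call $t$ *good* if it is odd and $\mathbb P(\omega_t<1\mid\mathcal F_{t-1})\le p_z/2$. By (7), the expected number of odd times that are not good is at most $T/200$. So the number $T_g$ of good times is at least $T/4$ with probability at least $0.98$.

At a good time, $\Sigma_t=\mathbb E[a_ta_t^\top\mid\mathcal F_{t-1}]\succeq\frac12\sigma_z^2p_zI$. Put $\phi_t=G\Sigma_t^{-1}a_t$ and $R=\sqrt{2/p_z}/(\xi\sigma_z)$. Then

$$\mathbb E[\phi_ta_t^\top\mid\mathcal F_{t-1}]=G,\qquad\mathbb E[\|\phi_t\|^2\mid\mathcal F_{t-1}]\le\xi^2R^2.$$

Write, measurably, $\phi_t=\sum_i\alpha_{ti}v_{ti}$ with $v_{ti}\in V$, $\alpha_{ti}\ge0$ and $\sum_i\alpha_{ti}=\|\phi_t\|/\xi$. Let $\zeta'_t(v)$ be the indicator that $w_t$ lies in the $\epsilon'$-slice of $v$, divided by the probability of that slice. Define

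$$\hat\phi_t=\sum_i\alpha_{ti}\zeta_t'(v_{ti})v_{ti},\qquad Z=\sum_{t\text{ good}}\sum_i\alpha_{ti}\zeta_t'(v_{ti}),\qquad S=\sum_{t\text{ good}}(\hat\phi_ta_t^\top-G).$$

By (5) at width $\epsilon'$, every $\gamma\in\Gamma$ satisfies

$$T_g\langle G,\gamma\rangle\le\epsilon'Z-\langle S,\gamma\rangle. \tag{10}$$

We have $\mathbb EZ\le TR$. The $t$-th summand of $S$ is $\mathcal F_{t+1}$-measurable and has mean zero given $\mathcal F_{t-1}$. The matrices $P_t$ increase and are $\mathcal F_{t-1}$-measurable. Expanding the square one odd time at a time, and then using Jensen's inequality, gives

$$\mathbb E\|H^{-1/2}SP^{-1/2}\|_F^2\le\mathbb E\sum_{t\text{ good}}\|\hat\phi_t\|_{H^{-1}}^2\|a_t\|^2_{P_t^{-1}}\le\frac{Tn_x\tau R^2}{q(\epsilon')}.$$

Apply Markov's inequality to these two expectations, each with failure probability $0.01$. Bound $\langle S,\gamma\rangle$ in (10) by Cauchy–Schwarz and (9). This yields

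$$\sup_{\gamma\in\Gamma}\langle G,\gamma\rangle\le CR\Big(\epsilon'+\epsilon\sqrt{n_x\tau/q(\epsilon')}\Big).$$

Repeat the argument for $-G$, and substitute $\tau/q(\epsilon')=1600\,n_zL/M(\epsilon')$. The total failure probability is below $0.1$. ∎
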